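\documentclass[amssymb,amsmath,nofootinbib]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Chiral Symmetry Restoration from a Series of Determinants:\\
Lattice Gauge Models at Positive Temperature with Many Flavors or Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Graphical Gauge Model of Chernyak and Chertkov averages one fermion determinant over a gauge
field that has no action of its own. We study its version with $F\ge1$ staggered flavors, any
compact gauge group $\Gamma\subset U(N)$ and a plaquette coupling $\beta\ge0$, on an isotropic
lattice of dimension $d\ge4$ and even temporal extent $\tau\ge4$. We prove that (a) chiral symmetry
is unbroken, and the meson correlator decays exponentially at zero quark mass, once $\beta+F$
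exceeds a fixed power of $\tau$; (b) at $\beta=0$ the chiral condensate is $O(\sqrt{\log F/F})$ for
large $F$, including at zero temperature. Statement (a) establishes the chirally symmetric phase of
lattice QCD for every such $\tau$. It also shows that sufficiently many flavors restore the symmetry
at infinite coupling, at any prescribed positive temperature $1/\tau$. The proof expands the quark
propagator over self-avoiding paths through the defects of the gauge field, each path being weighted
by a determinant.
\end{abstract}

\maketitle

Chernyak and Chertkov \cite{CC} introduced the Graphical Gauge Model (GGM), in which fermions on the
vertices of a graph interact with a $\mathbb Z_2$ gauge field on its edges. The gauge field has zero
action, and summing over it gives the Monomer-Dimer model, an identity that goes back to Godsil and
Gutman \cite{GG}. On a hypercubic lattice the GGM is the infinite coupling limit of a gauge theory
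with one staggered quark, and the monomer weight is the quark mass $m$. The basic question about
such a theory is whether its chiral symmetry is spontaneously broken. In monomer language, is the
density of monomers of order $m$ as $m\to0$, or are they bound in pairs?

Salmhofer and Seiler \cite{SS} proved that the symmetry of this Monomer-Dimer model is broken at
zero temperature for $d\ge4$. There are recent results of the same kind for four-fermion models
\cite{GK,FG}. The symmetric phase is less well understood. It is expected to occur in two
situations.

The first is weak coupling at a fixed number $\tau$ of time slices, which is how the quark-gluon
plasma is simulated. Deconfinement of the pure gauge field was proved by Borgs and Seiler \cite{BS}.
For chiral symmetry, the closest theorem known to us is that of Tomboulis and Yaffe \cite{TY}, which
concerns $SU(2)$ at sufficiently high temperature.

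The second arises when the determinant of the GGM is raised to a large power $F$, the gauge action
still being zero. Mean field theory predicts a broken symmetry for every $F$. The simulations of de
Forcrand, Kim and Unger \cite{FKU} for $SU(3)$ found instead that the symmetry is restored, and
Tomboulis \cite{To} supported this by a resummed hopping expansion. We know of no rigorous result on
this effect.

This paper treats the two situations together. For any compact gauge group and $d\ge4$, the results
are as follows.
\begin{itemize}
\item If $\beta+F\ge\tau^p$, where $p$ depends only on the dimension and the number of colors, the
condensate is $O(m)$ uniformly in the spatial volume, and the meson correlator at $m=0$ decays
exponentially. This includes $SU(3)$ with $F=1$ and large $\beta$. It also includes $\beta=0$ with
large $F$. (See Theorem \ref{th1}.)
\item At $\beta=0$ the condensate per flavor is at most $C\sqrt{\log(F+1)/F}$ in the chiral limit,
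uniformly in the temperature. (See Theorem \ref{th2}.)
\end{itemize}

The scope of these results needs two comments. First, temperature is measured in lattice units. The
condition $\beta\ge\tau^p$ does not reach the continuum limit at fixed physical temperature, where
$\beta\sim\log\tau$. Second, at zero temperature we prove only that the condensate is small for
large $F$, and not that it vanishes.

The proof needs no decay of correlations for the gauge field, which is not available for continuous
non-abelian groups at weak coupling. It follows a physical picture taken from the literature. Quarks
favor trivial Polyakov loops \cite{GPY}, low Dirac modes are trapped at defects \cite{BKS}, and the
fermion determinant suppresses the effect of trapped modes \cite{GS}. We show that adding dimers in
the time direction, on a small set of sites, opens a gap for \emph{every} gauge field and respects
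chiral symmetry. We then remove these dimers by a series over paths, analogous to the series over
cycles in \cite{CC}. The series has no small denominators, because they cancel against the fermion
determinant in the measure.

Section \ref{sec:model} defines the model, states the theorems and derives the reflection
inequalities, which already give Theorem \ref{th2}. Section \ref{sec:series} constructs and sums the
series. Section \ref{sec:sum} lists open problems. Two auxiliary estimates are proved in Appendices
\ref{app:A} and \ref{app:B}.

\section{Gauge Model with Flavors, Reflections and Determinant Bounds}
\label{sec:model}

\subsection{The Model}

Fix $d\ge4$ and a closed subgroup $\Gamma\subset U(N)$, possibly finite. Positive constants $c,C$
depend only on $d$ and $N$ and may change from line to line. The symbol $\|\cdot\|$ denotes the
Euclidean or operator norm.

Let $\Lambda=\mathbb Z_\tau\times\mathbb Z_L^{d-1}$, where $\tau\ge4$ is even and $L\ge4$ is a power
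of two. Direction $0$ is time. A \emph{column} consists of the $\tau$ sites with a given spatial
position. A gauge field assigns $U_{xy}=U_{yx}^{-1}\in\Gamma$ to each link. We write $U_\square$ for
the product around a plaquette, and $P$ for the product around a column (the Polyakov loop). The
staggered Dirac matrix has the nonzero $N\times N$ blocks
\begin{equation}
D_{x,x+\hat\nu}=\eta_{x,\nu}U_{x,x+\hat\nu},\qquad
D_{x+\hat\nu,x}=-\eta_{x,\nu}U_{x+\hat\nu,x}.
\end{equation}
The signs $\eta$ have product $-1$ around each plaquette and along each straight line around the
torus, so the boundary conditions are antiperiodic. These conditions determine $D$ up to conjugation
by signs on the sites.

For an integer $F\ge1$ and $\beta,m\ge0$, put
\begin{equation}
Z(m)=\int dU\,e^{-\beta S(U)}\det(D+m)^F,\qquad
S(U)=\sum_\square(N-\operatorname{Re}\tr U_\square),\qquad K=1+\beta+F .
\end{equation}
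Here $dU$ is the normalized Haar measure, and $\E$ will denote the expectation associated with
$Z(m)$. The GGM is the case $\Gamma=\{\pm1\}$, $F=1$, $\beta=0$. We also write
$Z_g=\int dU e^{-\beta S}$, and $\Delta(m)$ for $\det(D+m)$ at $U\equiv1$.

The matrix $H=-iD$ is Hermitian and connects even sites to odd ones. Let $M$ be its block with rows
on the even sites. Then $\det(D+m)=\det(MM^\dagger+m^2)$. More generally, $\det(D+\mu)\ge0$ for
site-dependent masses $\mu_x\ge0$. Indeed, the parity sign conjugates $D+\mu$ to its adjoint, so the
determinant is real, and it cannot vanish when all $\mu_x>0$.

The condensate and the zero-mass meson correlator are
\begin{eqnarray}
\Sigma(m)&=&\frac{\E\tr(D+m)^{-1}}{N|\Lambda|}=\frac{m\,\E\tr(H^2+m^2)^{-1}}{N|\Lambda|},
\label{Sigma}\\
{\cal C}(x,y)&=&\frac1{Z(0)}\int dU\,e^{-\beta S}\det(D)^{F-1}\,
\frac{\partial^2\det(D+\mu)}{\partial\mu_x\partial\mu_y}\Big|_{\mu=0}.
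\label{meson}
\end{eqnarray}
Thus ${\cal C}(x,y)=\langle\bar\psi_x\psi_x\,\bar\psi_y\psi_y\rangle$ for one of the flavors. Chiral
symmetry is unbroken if $\lim_{m\downarrow0}\limsup_{L\to\infty}\Sigma(m)=0$.

\begin{theorem}\label{th1}
There is $p=p(d,N)$ with the following property. If $\beta+F\ge\tau^p$ and
$L\ge L_0(d,N,\tau,\beta,F)$, then for all $m>0$ and all sites $x,y$,
\begin{equation}
\Sigma(m)\le\tau^p m,\qquad
0\le{\cal C}(x,y)\le\tau^pe^{-|x-y|/\tau^p},\qquad
\E\|(D+m)^{-1}_{xy}\|\le\tau^pe^{-|x-y|/\tau^p}.
\end{equation}
\end{theorem}

By Eq.~(\ref{Sigma}), the expected fraction of eigenvalues of $H$ in $[-t,t]$ is then at most
$\tau^p(t^2+m^2)$. In particular the Dirac spectral density at the origin vanishes in the chiral
limit.

\begin{theorem}\label{th2}
If $\log K\le F$ and $0<m\le1$, then $\Sigma(m)\le C\big(m+\sqrt{\log K/F}\big)$ for all $\tau$ and
$L$.
\end{theorem}

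\subsection{Reflection Inequalities}
\label{subsec:RP}

We recall reflection positivity \cite{OS} in the form we need. Cut $\Lambda$ into halves
$\Lambda_\pm$ by two opposite planes that bisect links of direction $\nu$, and let $\theta$ be the
reflection. The cut links have distinct endpoints, so a gauge transformation sets them to $1$.

Choose $\eta_{x,\nu}=1$ except on one of the two planes, and choose the other signs proportional to
$(-1)^{x_\nu}$. With the halves suitably named, $D_{x,\theta x}=1$ on every cut link with
$x\in\Lambda_+$. Also $D_{\theta x,\theta y}=-D_{xy}$ for $x,y\in\Lambda_+$ whenever
$U_{\theta x,\theta y}=U_{xy}$.

Write $\det(D+\mu)$ as the Grassmann integral of $\exp\bar\psi(D+\mu)\psi$. Let $\Theta$ be the
antilinear, order-reversing map with $\Theta\psi_x=\bar\psi_{\theta x}$ and
$\Theta\bar\psi_x=\psi_{\theta x}$. The cut links contribute
\[
\exp\Big(\sum_i\xi_i\,\Theta\xi_i\Big)=\sum_I\xi_I\,\Theta\xi_I ,
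\]
where $\xi_i$ runs over the generators at their endpoints in $\Lambda_+$ and $\xi_I$ over the
monomials in them. Therefore
\begin{equation}
\det(D+\mu)=\sum_I v_I(U_+,\mu_+)\,\overline{v_I(\theta U_-,\theta\mu_-)},\qquad
v_I=\int_{\Lambda_+}\xi_I\,e^{\bar\psi(D_++\mu_+)\psi}.
\label{gram}
\end{equation}
Note that $v_\emptyset$ is the determinant on one half.

A cut plaquette has weight $w(g'g^{-1})$, where $g,g'$ are its two uncut links and
$w(g)=e^{-\beta(N-\operatorname{Re}\tr g)}$. Expanding the exponential shows that $w$ has
nonnegative character coefficients. Hence the determinants and the cut plaquettes are all positive
semidefinite kernels between the two halves.

We use this through the chessboard estimate \cite{FILS}. Divide the torus into $n$ equal cells, with
an even number of cells in each divided direction. Give each cell $B$ a label $a_B$, read in
coordinates that are mirrored from one cell to the next. Suppose that ${\cal Z}\ge0$ satisfies
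${\cal Z}(a)^2\le{\cal Z}(a^+){\cal Z}(a^-)$ for every cut between cells, where $a^\pm$ is one half
of $a$ together with its mirror image. Then
\begin{equation}
{\cal Z}(a)\le\prod_B{\cal Z}(a_B,\dots,a_B)^{1/n}.
\label{chess}
\end{equation}
By Eq.~(\ref{gram}) and the Cauchy-Schwarz inequality, this applies to
\begin{equation}
{\cal Z}=\int dU\,e^{-\beta S}\det(D+m)^{F-1}\det(D+\mu)\prod_B1(U\in{\cal A}_B).
\label{Zlab}
\end{equation}
Here a label consists of the masses in $B$ and a gauge invariant event ${\cal A}_B$ that depends on
the links inside $B$.

The estimate also applies at a fixed gauge field. After one Cauchy-Schwarz inequality in a spatial
direction $i$, all links of that direction can be gauged to $1$. Taking the slices $x_i=j$ as cells
then gives
\begin{equation}
\det(D_U+\mu)\le\prod_{j=1}^L\det(D_{U^{(j)}}+\mu^{(j)})^{1/L},
\label{slice}
\end{equation}
where $U^{(j)},\mu^{(j)}$ repeat the $j$-th slice and have trivial links in direction $i$.

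\subsection{Upper Bounds on the Determinant}

Call a column \emph{twisted} if $\|P-1\|\ge1/2$, and let $n_{\rm tw}$ be the number of twisted
columns. For a set $X$ of columns, $|X|$ is their number and $1_X$ is the projection on their sites.
The first inequality below is the diamagnetic inequality of \cite{BFS}; see also \cite{Lieb}.

\begin{lemma}\label{lem:col}
In any dimension, $\det(D+m)\le\Delta(m)$ for all $m\ge0$. If $m\le1/\tau$ and $L\ge10\tau$, then
\begin{equation}
\det(D+m+1_X)\le\Delta(m)\exp\big(C\tau|X|-c\,\tau^{1-d}n_{\rm tw}\big).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Apply Eq.~(\ref{slice}) in every spatial direction. The determinant is at
most the geometric mean of the determinants obtained by repeating a single column. For a repeated
column with mass $m$ and Polyakov eigenvalues $e^{i\vartheta_a}$, the hopping terms in different
directions anticommute. Fourier transformation gives
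\[
\det(D+m)=\prod_{k}\prod_{a=1}^N2(\cosh\tau\kappa_k+\cos\vartheta_a),\qquad
4\sinh^2\kappa_k=m^2+4\sum_{i=1}^{d-1}\sin^2k_i ,
\]
where $k$ runs over the antiperiodic spatial momenta. This is largest at $\vartheta=0$, and
$\Delta(m)\ge1$.

If $m\le1/\tau$, a fraction at least $c\tau^{1-d}$ of the momenta have $\tau\kappa_k\le C$. A
twisted column has some $1-\cos\vartheta_a\ge1/8$, so it lowers the geometric mean by a factor
$\exp(-c\tau^{1-d})$. A column in $X$ contributes at most $(2d+2)^{N\tau}$ to the geometric mean.
$\blacksquare$

The determinant also penalizes curvature. The following is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:ind}
There is $q=q(d,N)\ge1$ such that, for $0\le m\le1$ and $L\ge8$,
\begin{equation}
\frac1{|\Lambda|}\log\frac{\Delta(m)}{\det(D+m)}\ge
c\left(\frac{S(U)}{|\Lambda|}\right)^q-\frac CL .
\end{equation}
\end{lemma}

\subsection{Lower Bounds on the Partition Function}

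A packing argument shows that the ball $\{g\in\Gamma:\|g-1\|\le\rho\}$ has Haar measure at least
$(c\rho)^{2N^2}$ for $\rho\le1$. Restricting every link to the ball of radius $1/K$ gives
\begin{equation}
Z_g\ge K^{-C|\Lambda|}.
\label{Zg}
\end{equation}

\begin{lemma}\label{lem:low}
For all $m\ge0$,
\begin{equation}
Z(m)\ge K^{-C|\Lambda|}\Delta(m)^F.
\label{low1}
\end{equation}
Moreover, there is $p_0(d,N)$ such that for $K\ge\tau^{p_0}$ and $L\ge K$,
\begin{equation}
Z(m)\ge Z_g\,\Delta(m)^Fe^{-F\epsilon|\Lambda|},\qquad\epsilon=K^{-1/(d+12)}.
\label{low2}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} For $0\le s\le2N$ we have $e^{-\beta s}\ge(1-s/2N)^{\lceil2N\beta\rceil}$.
Using this on every plaquette bounds the integrand of $Z(m)$ below by a function $f\ge0$ with
$f(1)=\Delta(m)^F$. This $f$ is a polynomial of degree at most $CK$ in the entries of each link and
their conjugates.

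Such polynomials form a space of dimension $n\le K^{C|\Lambda|}$ that is invariant under group
translations. Its reproducing kernel therefore equals $n$ on the diagonal. We obtain the Nikolskii
inequality $(\sup f)^2\le n\int f^2\le n\sup f\int f$, which proves Eq.~(\ref{low1}).

If $F\ge\sqrt K$, then Eq.~(\ref{low2}) follows from Eq.~(\ref{low1}) and $Z_g\le1$. The case
$F<\sqrt K$ is treated in Appendix \ref{app:B}. $\blacksquare$

\medskip\noindent\emph{Proof of Theorem \ref{th2}.} Let $h=m+\sqrt{\log K/F}\le2$. The block
$G_{xx}$ of $G=(D+m)^{-1}$ equals $m(H^2+m^2)^{-1}_{xx}$ and is positive. Add the mass $h$ at $x$ to
one flavor, and use Eq.~(\ref{chess}) with single sites as cells. Together with Jensen's inequality
this gives
\[
1+hN\Sigma(m)\le\E\det(1+hG_{xx})
\le\left(\E\frac{\det(D+m+h)}{\det(D+m)}\right)^{1/|\Lambda|}
\le\left(\frac{Z(m+h)}{Z(m)}\right)^{1/(F|\Lambda|)}.
\]
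At $U\equiv1$ we have $\tr H^{-2}\le C|\Lambda|$, since there are at least three spatial directions.
Hence $\Delta(m+h)\le e^{Ch^2|\Lambda|}\Delta(m)$. By Lemma \ref{lem:col} and Eq.~(\ref{low1}), the
right side above is at most $e^{Ch^2}\le1+Ch^2$. So $\Sigma(m)\le Ch$. $\blacksquare$

\section{Propagator as a Series over Self-Avoiding Paths}
\label{sec:series}

\subsection{Defects and Their Repair by Dimers}

Let $\ell$ be the power of two with $a_0\tau^2\le\ell<2a_0\tau^2$, and put
$\delta=c_0\ell^{-d}\tau^{-2}$. The small constant $c_0$ is fixed in this subsection. The large
constant $a_0\ge1$ is fixed in Section \ref{subsec:sum}, and the constants $c,C$ do not depend on it.

Partition the columns into cubic \emph{blocks} of side $\ell$. In each block call the $2^{d-1}$
columns of one corner cube of side two \emph{anchors}. Call a plaquette \emph{rough} if
$\|U_\square-1\|>\delta$. The defect set $Y=Y(U)$ consists of
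\begin{itemize}
\item all columns that contain a vertex of a rough plaquette, and
\item all anchors with $\|P-1\|>1$.
\end{itemize}
It matters that only anchors enter the second item. A twisted column has a very small cost in Lemma
\ref{lem:col}, so we can afford only a few repairs in a twisted region.

Write $H=\sum_{\nu=0}^{d-1}H_\nu$ according to the direction of the links. Split $H_0=J+J'$, where
$J$ contains the links between the times $2j$ and $2j+1$. Both $J$ and $J'$ are supported on perfect
matchings, so $J^2=J'^2=1$ for every gauge field. The repaired matrix is
\begin{equation}
\tilde H=H+2d\,1_YJ .
\end{equation}
It is Hermitian and still connects even sites to odd ones.

\begin{lemma}\label{lem:gap}
If $c_0$ is small enough, then $\|\tilde H^{-1}\|\le1/\delta$ for every gauge field.
\end{lemma}

\noindent\emph{Proof.} Suppose that $\|\psi\|=1$ and $\|\tilde H\psi\|<\delta$. Since
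$H_0^2=2+\{J,J'\}$ and $1_Y$ commutes with $J$,
\begin{equation}
\operatorname{Re}\langle J\psi,\tilde H\psi\rangle
=\tfrac12\|H_0\psi\|^2+2d\,\|1_Y\psi\|^2+\tfrac12\sum_{i=1}^{d-1}\langle\psi,\{J,H_i\}\psi\rangle .
\end{equation}
A nonzero block of $\{J,H_i\}$ joins opposite corners of a plaquette. The two paths between these
corners have opposite signs, so the block has norm $\|U_\square-1\|$. This is at most $\delta$ unless
both corners lie in $Y$, and it is always at most $2$. Each site occurs in $2(d-1)$ such blocks. The
last term is thus at least $-(d-1)(\delta+2\|1_Y\psi\|^2)$, and
\[
\|H_0\psi\|^2+\|1_Y\psi\|^2\le C\delta .
\]
In particular $\|H\psi\|^2\le C\delta$. The anticommutators in
$H^2=\sum_\nu H_\nu^2+\sum_{\nu<\nu'}\{H_\nu,H_{\nu'}\}$ are bounded in the same way. Hence
$\sum_\nu\|H_\nu\psi\|^2\le C\delta$.

Let $f(x)$ be the norm of $\psi$ on the column $x$. By unitarity, $|f(x+\hat i)-f(x-\hat i)|$ is at
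most the norm of $H_i\psi$ on $x$. On an anchor outside $Y$ all $|\vartheta_a|\le\pi/3$, so there
$H_0^2\ge4\sin^2(2\pi/3\tau)\ge c\tau^{-2}$. It follows that
\[
\sum_{x\ {\rm anchor}}f(x)^2+\sum_{x,i}|f(x+\hat i)-f(x-\hat i)|^2\le C\tau^2\delta .
\]
Every column is joined to an anchor by at most $d\ell$ double steps inside its block. The
Cauchy-Schwarz inequality gives $1=\sum_xf(x)^2\le C\ell^d\tau^2\delta=Cc_0$, which is false for
small $c_0$. $\blacksquare$

We also take $c_0$ so small that $d\ell\tau\delta\le1/2$.

\subsection{Path (Determinant) Series}

Let $A$ be a square matrix. Suppose that $\tilde A=A+V$ is invertible and that the nonzero rows of
$V$ lie in a set ${\cal Y}$. For $\omega\subset{\cal Y}$, let $A_\omega$ be $A$ with the rows in
$\omega$ replaced by those of $\tilde A$. Put $Q=V\tilde A^{-1}$, and let $e_u$ be the basis vectors.

A \emph{path} from $u_0$ is a sequence $\omega=(u_1,\dots,u_k)$, $k\ge0$, of distinct elements of
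${\cal Y}$. It is allowed to contain $u_0$. Its weight is $Q(\omega)=\prod_{j=1}^kQ_{u_ju_{j-1}}$.

\begin{lemma}\label{lem:series}
With sums over all paths from $u_0$,
\begin{equation}
\adj(A)\,e_{u_0}=\sum_\omega Q(\omega)\det(A_\omega)\,\tilde A^{-1}e_{u_k}.
\label{series}
\end{equation}
If $m>0$ and $T_\omega=A_\omega A_\omega^\dagger+m^2$, then also
\begin{equation}
\Big((T_\emptyset^{-1})_{u_0u_0}\det T_\emptyset\Big)^{1/2}
\le\|\tilde A^{-1}\|\sum_\omega|Q(\omega)|\,(\det T_\omega)^{1/2}.
\label{series2}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} For every $\omega\subset{\cal Y}$ and every $u$,
\begin{equation}
e_u=A_\omega\tilde A^{-1}e_u+\sum_{v\in{\cal Y}\setminus\omega}Q_{vu}e_v .
\label{step}
\end{equation}
Apply $\adj(A_\omega)$ to both sides. The vector $\adj(A_\omega)e_v$ does not depend on row $v$, so
it equals $\adj(A_{\omega\cup v})e_v$. Iteration from $\omega=\emptyset$ terminates and gives
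Eq.~(\ref{series}).

For the second claim use the norm $|b|_\omega=(\langle b,T_\omega^{-1}b\rangle\det T_\omega)^{1/2}$.
It satisfies $|A_\omega b|_\omega\le\|b\|(\det T_\omega)^{1/2}$. Moreover $|e_v|_\omega^2$ is the
principal minor of $T_\omega$ with $v$ deleted, so $|e_v|_\omega=|e_v|_{\omega\cup v}$. Apply the
triangle inequality to Eq.~(\ref{step}) and iterate. $\blacksquare$

Equation (\ref{series}) is a form of Feenberg's self-avoiding expansion \cite{Fe}. The square roots
in Eq.~(\ref{series2}) allow us to bound a second moment of the propagator even for $F=1$. The
summation below resembles the fractional moment method \cite{AM}, with the fermion determinant
supplying the a priori bound.

\subsection{Weight of a Set of Defects}

Denote the integral with one determinant left out by
\[
\av{f}=\frac1{Z(m)}\int dU\,e^{-\beta S}\det(D+m)^{F-1}f(U).
\]

\begin{lemma}\label{lem:weight}
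There is $p_1(d,N,a_0)$ with the following property. If $K\ge\tau^{p_1}$ and $L$ is large enough,
then for all $0\le m\le1/\tau$ and every set $X$ of columns,
\begin{equation}
\av{1(X\subset Y)\det(D+m+1_X)}\le\exp\Big\{|X|\big(C\tau-c(\ell/\tau)^{d-1}\big)\Big\}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} We may assume that $n=|X|\ge1$. Consider the $2^{d-1}$ partitions obtained by
shifting the blocks by vectors in $\{0,1\}^{d-1}$. Every plaquette lies inside a block of one of
them. Call a block rough if it contains a rough plaquette, and twisted if all its columns are
twisted.

In a block that is not rough, the values of $\|P-1\|$ on adjacent columns differ by at most
$\tau\delta$. If such a block has an anchor with $\|P-1\|>1$, it is therefore twisted. So every
column of $Y$ lies in a rough block of some partition, or is an anchor of a twisted block.

Consequently, if $X\subset Y$, then in some partition the blocks that meet $X$ include at least
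$n/(2^d\ell^{d-1})$ rough ones, or at least $n/2^d$ twisted ones. There are at most $C^n$ ways to
choose the partition, the type and the family of blocks.

Fix one choice and apply Eq.~(\ref{chess}) to Eq.~(\ref{Zlab}), with the blocks as cells and
$\mu=m+1_X$. Let $v=\tau\ell^{d-1}$ be the volume of a block. After division by $Z(m)$, a block
disjoint from $X$ contributes $1$. By Lemma \ref{lem:col} and Eq.~(\ref{low2}), a block $B$ that
meets $X$ contributes at most
\[
\exp\big(C\tau|X\cap B|+F\epsilon v-g_B\big).
\]
Here $g_B=0$ if $B$ carries no event. Otherwise $g_B$ is obtained by repeating the event in all
blocks, as follows.
\begin{itemize}
\item If all blocks are twisted, Lemma \ref{lem:col} applies to each of the $F$ determinants and
gives $g_{\rm tw}=cF(\ell/\tau)^{d-1}$.
\item If all blocks are rough, then $S(U)\ge|\Lambda|\delta^2/2v$. For $F\ge\sqrt K$, apply Lemma
\ref{lem:ind} to the $F-1$ unmodified determinants. For large $L$ it gives
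$g_{\rm r}=cFv(\delta^2/2v)^q$.
\item If all blocks are rough and $F<\sqrt K$, then $\beta\ge K/2$. The factor $e^{-\beta S}$ and
Eq.~(\ref{Zg}) give $g_{\rm r}=K\delta^2/4-Cv\log K$.
\end{itemize}
The numbers $\ell$, $v$ and $1/\delta$ are bounded by fixed powers of $\tau$. Hence there is
$p_2(d,N,a_0)$ such that $g_{\rm r}\ge\tau^{-p_2}\max(F,\sqrt K)$ in both cases, provided $p_1$ is
large. Put $g=2^{-d}\min(g_{\rm tw},\ell^{1-d}g_{\rm r})$. Since $\epsilon=K^{-1/(d+12)}$,
increasing $p_1$ ensures that $g\ge2F\epsilon v$ and $g\ge c(\ell/\tau)^{d-1}$.

At most $n$ blocks meet $X$. The total is therefore at most
$C^n\exp\{n(C\tau+F\epsilon v-g)\}$, which is the claim. $\blacksquare$

\subsection{Summation of the Series}
\label{subsec:sum}

\noindent\emph{Proof of Theorem \ref{th1}.} We use the Combes-Thomas estimate \cite{CT}. If a
nearest-neighbor matrix has off-diagonal blocks bounded by $C$ and inverse bounded by $1/\delta$,
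with $\delta\le1$, then the $(x,y)$ block of the inverse is at most
$2\delta^{-1}e^{-2b\delta|x-y|}$, where $b=b(d,N)>0$. It follows by conjugating the matrix with
$e^{2b\delta|\cdot-y|}$.

For $m>1/\tau$ we have $\Sigma(m)\le1/m\le\tau^2m$, and the estimate applies to $D+m$ itself. So let
$0\le m\le1/\tau$.

We apply Lemma \ref{lem:series} to two pairs $(A,\tilde A)$. The first is $(D+m,\,i\tilde H+m)$. The
second is $(M,\tilde M)$, where $\tilde M$ is the block of $\tilde H$ with rows on the even sites. In
both cases a row is labeled by a site and a color, and ${\cal Y}$ consists of the rows whose sites
lie in $Y$. By Lemma \ref{lem:gap}, for every gauge field,
\begin{equation}
|(\tilde A^{-1})_{vu}|,\ |Q_{vu}|\le\bar Q(u,v):=C\delta^{-1}e^{-2b\delta|u-v|},\qquad
\sum_v\bar Q(u,v)e^{b\delta|u-v|}\le R:=\ell^{C}.
\label{Q}
\end{equation}

Let $\omega$ be a fixed set of $k$ rows, and let $X$ be the set of lattice columns that contain their
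sites. Then $|X|\ge k/N\tau$, and $\omega\subset{\cal Y}$ means $X\subset Y$. Define
$d_\omega=|\det A_\omega|$ for the first pair, and $d_\omega=\det(M_\omega M_\omega^\dagger+m^2)$
for the second. In either case $d_\omega=|\det(D+m+W)|$ with $W=1_XW1_X$ and $\|W\|\le2d$.

The Hermitian part of $D+m+1_X$ is at least $1_X$. Thus $\|1_X(D+m+1_X)^{-1}1_X\|\le1$ for $m>0$, and
\[
d_\omega\le(2d+2)^{N\tau|X|}\det(D+m+1_X).
\]
By continuity this holds at $m=0$ too.

Now fix $a_0$. Since $\ell\ge a_0\tau^2$ and $d\ge4$, the ratio $(\ell/\tau)^{d-1}/(\tau\log\ell)$
tends to infinity with $a_0$, uniformly in $\tau$. For large $a_0$, Lemma \ref{lem:weight} therefore
yields
\begin{equation}
\av{1(\omega\subset{\cal Y})\,d_\omega}\le(2R)^{-2N\tau|X|}\le(2R)^{-2k}.
\label{key}
\end{equation}

\emph{Condensate.} Use Eq.~(\ref{series2}) for the second pair. Replace $|Q|$ by the nonrandom
$\bar Q$, and apply Minkowski's inequality for the norm $\av{f^2}^{1/2}$. By Eqs.~(\ref{Q}) and
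(\ref{key}),
\[
\Big(\E\,(MM^\dagger+m^2)^{-1}_{uu}\Big)^{1/2}\le\delta^{-1}\sum_{k\ge0}R^k(2R)^{-k}=2/\delta .
\]
Since $\tr(H^2+m^2)^{-1}=2\tr(MM^\dagger+m^2)^{-1}$, we obtain $\Sigma(m)\le4m/\delta^2$.

\emph{Mesons.} The derivative in Eq.~(\ref{meson}) vanishes if $x$ and $y$ have the same parity. For
$x$ even and $y$ odd it equals $\sum_{u,u'}|\adj(M)_{u'u}|^2$, where $u$ and $u'$ run over the colors
at $x$ and $y$. Use Eq.~(\ref{series}) for the second pair, with $m=0$ and
$|\det M_\omega|=d_\omega^{1/2}$. The steps of a path, together with the last step to $y$, have total
length at least $|x-y|$. The same use of Minkowski's inequality gives
${\cal C}(x,y)^{1/2}\le C\delta^{-1}e^{-b\delta|x-y|}$.

\emph{Quarks.} Use Eq.~(\ref{series}) for the first pair, take absolute values and apply
$\av{\cdot}$. This gives $\E\|(D+m)^{-1}_{xy}\|\le C\delta^{-1}e^{-b\delta|x-y|}$.

As $1/\delta$ is bounded by a fixed power of $\tau$, the theorem follows for large $p$.
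$\blacksquare$

\section{Summary and Conclusions}
\label{sec:sum}

For staggered quarks in $d\ge4$, any compact gauge group $\Gamma\subset U(N)$ and any even
$\tau\ge4$, we have shown that chiral symmetry is unbroken when $\beta+F\ge\tau^p$. The plaquette
action and the determinant play interchangeable roles in suppressing rough plaquettes. The
determinant also selects the Polyakov loop and removes the small denominators from the path series.
Several problems remain open.
\begin{itemize}
\item Does the condensate vanish exactly at $\beta=0$ and zero temperature for large $F$, as
indicated by \cite{FKU,To}? The flat gauge field then has no spectral gap, so the series can no
longer be summed in absolute value. The $\mathbb Z_2$ model of \cite{CC} with many flavors is the
natural first case.
\item Can $\tau^p$ be replaced by $C\log\tau$ in the hypothesis? This would show that the temperature
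of the chiral transition is exponentially small in $\beta$, as asymptotic freedom predicts.
\item Lemma \ref{lem:series} holds on any graph, while the weights of the defects were bounded by
reflections. It would be interesting to find a condition on a general bipartite graph under which a
large power of the determinant binds the monomers in pairs.
\end{itemize}

\appendix

\section{Gauge Action Generated by the Determinant}
\label{app:A}

Here we prove Lemma \ref{lem:ind}. A plaquette involves at most two of the $d-1\ge3$ spatial
directions. So for some spatial direction $i$, the plaquettes inside the slices $x_i={\rm const}$
carry at least a third of $S(U)$.

Consider one such slice. Let $\Omega=|\Lambda|/L$ be its volume, $S'$ its action and $H'$ its
Hermitian hopping matrix. Let $H'_\circ$ be the same matrix at $U\equiv1$. Define
\[
\phi(t)=\Omega^{-1}\big[\tr\log(1+tH_\circ'^2)-\tr\log(1+tH'^2)\big].
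\]
This function has three properties.
\begin{itemize}
\item It is nonnegative for $t>0$, by Lemma \ref{lem:col} in dimension $d-1$.
\item It is analytic and bounded by $C$ on a fixed convex complex neighborhood of $[0,1]$, because
both matrices have norm at most $2d$.
\item Its Taylor coefficient of $t^2$ is $(\tr H'^4-\tr H_\circ'^4)/2\Omega\ge4S'/\Omega$.
\end{itemize}
For the last property, note that backtracking walks cancel in the difference and that each plaquette
contributes $-8\operatorname{Re}\tr U_\square$ to $\tr H'^4$. If $\tau=4$, each column also
contributes $-8\operatorname{Re}\tr P$, which can only increase the difference.

Let $\zeta$ be the maximum of $\phi$ on $[1/3,1/2]$. By the two-constants theorem of complex
analysis, $|\phi|\le C\zeta^{\alpha}$ on a small fixed circle around $0$, with a fixed
$\alpha\in(0,1)$. Cauchy's estimate for the coefficient of $t^2$ gives
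$\zeta\ge c(S'/\Omega)^{1/\alpha}$. Since $|\phi'|\le C$ on $[0,1]$, we have $\phi\ge\zeta/2$ on a
subinterval of $[1/3,1/2]$ of length $c\zeta$.

Now let $U^{(j)}$ repeat this slice. The hopping in direction $i$ anticommutes with the rest, so
\[
\frac1{|\Lambda|}\log\frac{\Delta(m)}{\det(D_{U^{(j)}}+m)}
=\frac1{2L}\sum_k\phi\left(\frac1{m^2+4\sin^2k}\right),
\]
with a sum over the $L$ antiperiodic momenta. As $m\le1$, at least $c\zeta L-1$ of the arguments lie
in the subinterval. The right side is therefore at least
$c\zeta^2-C/L\ge c(S'/\Omega)^{q}-C/L$, with $q=2/\alpha$. Averaging over the slices by
Eq.~(\ref{slice}) and using convexity proves the lemma.

\section{Partition Function at Weak Coupling}
\label{app:B}

Here we prove Eq.~(\ref{low2}) for $F<\sqrt K$, so that $\beta\ge K/2$. Let $r$ be the power of two
with $K^{1/(d+11)}\le r<2K^{1/(d+11)}$. If $p_0$ is large, then $r$ is large and $\tau\le r\le L/2$.
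Divide $\Lambda$ into $n=(L/r)^{d-1}$ cylinders of spatial side $r$. A star marks quantities on one
cylinder, with free spatial boundary conditions.

\emph{Decoupling.} Put $z=\int w(g)dg\ge K^{-C}$. The kernel $w(g'g^{-1})-z$ is positive
semidefinite. So is the kernel (\ref{gram}) with the term $I=\emptyset$ omitted. Products of positive
semidefinite kernels are positive semidefinite. Hence $Z(m)$ does not increase if we delete the
fermion hopping across a symmetric cut and replace the weight of each cut plaquette by $z$.

The same argument applies to the single middle plane of a system with free ends. Repeated bisection
therefore gives $Z(m)\ge K^{-C|\Lambda|/r}Z^*(m)^n$. Also $Z_g\le(Z_g^*)^n$, since $w\le1$.

At $U\equiv1$ the temporal and spatial hopping on a cylinder anticommute, so
$\|(D^*+m)^{-1}\|\le\tau$. Restoring the cut links is a bounded perturbation of rank at most
$C|\Lambda|/r$. Thus $\Delta(m)\le(C\tau)^{C|\Lambda|/r}\Delta^*(m)^n$. Altogether,
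\begin{equation}
\frac{Z(m)}{Z_g\Delta(m)^F}\ge K^{-CF|\Lambda|/r}
\left(\E_g^*\frac{\det(D^*+m)^F}{\Delta^*(m)^F}\right)^n,
\label{dec}
\end{equation}
where $\E_g^*$ is the expectation in the pure gauge theory on the cylinder.

\emph{One cylinder.} Put $\rho=r^{-5}$, and let $P$ be the Polyakov loop of a corner column. Let
${\cal G}$ be the event that $\|P-1\|\le\rho$ and that $\|U_\square-1\|\le\rho$ for all plaquettes.

Cut the cylinder by two opposite planes in the time direction, as in Section \ref{subsec:RP}. For a
unitary representation $\pi$ of $\Gamma$, the character $\tr\pi(P)$ becomes
$\sum_{ab}\pi(g)_{ab}\overline{\pi(g')_{ab}}$, where $g$ and $g'$ are the products along the two
mirror halves of the column. Hence $\E_g^*\tr\pi(P)\ge0$.

Let $O\subset\Gamma$ be the ball of radius $\rho/2$ about $1$, and $|O|$ its Haar measure. The class
function $1_O*1_O/|O|$ is at most $1$ and vanishes outside the ball of radius $\rho$. It has an
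absolutely convergent character expansion with nonnegative coefficients and constant term $|O|$. So
$\|P-1\|\le\rho$ has probability at least $|O|\ge r^{-C}$.

By Eq.~(\ref{Zg}) for the cylinder, the probability that some plaquette has $\|U_\square-1\|>\rho$ is
at most
\[
e^{-\beta\rho^2/2}/Z_g^*\le\exp\big(-cr^{d+1}+Cr^d\log K\big).
\]
For large $r$ it follows that ${\cal G}$ has probability at least $r^{-C}$.

On ${\cal G}$, choose the axial gauge on the box obtained by removing one layer of temporal links,
with the corner column in the tree. Every link of the box is then within $Cr\rho$ of $1$. The removed
link of the corner column is within $\rho$ of $1$, and neighboring removed links differ by at most
$Cr\rho$. So all links are within $Cr^2\rho$ of $1$.

Thus $D^*$ differs from its value at $U\equiv1$ by at most $Cr^{-3}$ in norm. The inverse of $D^*+m$
at $U\equiv1$ has norm at most $\tau\le r$. Therefore, on ${\cal G}$,
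\[
\det(D^*+m)\ge(1-1/r)^{N\tau r^{d-1}}\Delta^*(m).
\]
The right side of Eq.~(\ref{dec}) is thus at least $K^{-CF|\Lambda|/r}$. Since
$C\log K/r\le\epsilon$ for large $K$, this proves Eq.~(\ref{low2}).

\end{document}
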